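# A Threshold at Half the Tail for RLT Relaxations of Multivariate CVaR Cut Generation

Claude

*Autonomous unpublished manuscript*

ABSTRACT: Cut generation for worst-case multivariate conditional value-at-risk (CVaR), and for multivariate CVaR constraints, selects a scalarization vector together with the $k$ worst of $n$ equally likely scenarios. One round of the reformulation-linearization technique (RLT) solves the worst-case problem when the scalarization set is a simplex. We ask what further rounds achieve in other cases. We assume $\alpha=k/n\le 1/3$, fix the scalarization polytope (and, in the constrained model, the benchmark and $\alpha$), and measure the largest gap relative to the spread of the outcomes. We treat the worst-case model over every polytope other than a simplex. We also treat the constrained model whenever some benchmark scenario is strictly inside the tail for one extreme weight vector and strictly outside it for another. The answer is the same in both. For each fixed $\delta>0$, the gap of level $r$ has order exactly $1/r$ when $r\le(1/2-\delta)k$. It is exponentially small in $k$ when $r\ge(1/2+\delta)k$. Nevertheless, it stays positive until $r=k$.

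Keywords: stochastic programming; multicriteria optimization; conditional value-at-risk; cut generation; RLT technique; Sherali–Adams hierarchy

## 1. Introduction

The relative weights of conflicting criteria are rarely known exactly. A robust approach lets the weight vector $c$ range over a polytope $C$ and assesses a random outcome vector $X$ through the values $\mathrm{CVaR}_\alpha(c^\top X)$. Noyan and Rudolf (2013) require these values to be at least those of a benchmark. Liu et al. (2017) instead maximize the smallest of them. Both models are solved by delayed cut generation, where the expensive step is a nonconvex search for $c$ (Küçükyavuz and Noyan, 2016).

With $n$ equally likely scenarios and $\alpha=k/n$, this search is bilinear in $c$ and in binary variables that mark the $k$ worst scenarios. Liu et al. (2017) strengthen it by one round of RLT (Sherali and Adams, 1994). For the worst-case model this round is exact when $C$ is a simplex (Sherali et al., 1998; Gupte et al., 2017), which includes the case of totally ordered weights. With a benchmark, they find that a simplex is no longer enough, and they derive further inequalities from the same round. It is natural to ask whether a few more rounds would repair these failures, and how fast the gap closes otherwise. We have not found this question in the literature.

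The closest earlier result concerns the first round only. Aubrun et al. (2021) prove that the minimal and maximal tensor products of two proper cones agree only if one cone is simplicial. For $2\le k\le n-2$, this implies that the first round for the worst-case model is exact only for simplices. Higher rounds have been analyzed precisely for some purely binary problems. For matchings, Mathieu and Sinclair (2009) find a gap of order $1/r$ after $r$ rounds, and a transition shortly before the level at which the relaxation becomes exact.

### 1.1 Our contributions

For $\alpha\le1/3$, Theorem 2.1 answers the question for the worst-case model over every polytope. It also does so for the constrained model under a crossing condition on the benchmark. Apart from the simplex case of the worst-case model, exactness requires level $k$, at which RLT has a variable for every possible tail. The gap, however, collapses at level $k/2$, from order $1/r$ to exponentially small. Only the constants depend on the fixed polytope and benchmark.

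Two small examples show the scope of the result.

- With three criteria, the weights $c_1\ge c_2\ge c_3$ form a triangle, and one round suffices. Deleting the comparison of $c_2$ with $c_3$ gives a quadrilateral, and $k$ rounds are needed.
- With a crossing benchmark, $k$ rounds are needed already for two criteria and unrestricted weights.

We also show that the cardinality constraint causes this behavior. Without it, a level depending only on $C$ is exact.

The proofs draw on several known ideas. The lower bound evaluates symmetrized polynomials at an infeasible count, as in the knapsack bounds of Impagliazzo et al. (1999) and Grigoriev (2001). The $O(1/r)$ bound adapts conditioning with a potential function (Barak et al., 2011). The exponential bound uses a sampling procedure in the spirit of the Bernoulli factories of Niazadeh et al. (2020). A similar role for the fraction $1/2$ appears in population recovery with erasures (Polyanskiy et al., 2017).

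### 1.2 Outline

Section 2 defines the relaxations and states the main theorem. Sections 3 and 4 prove the lower and upper bounds. Section 5 removes the cardinality constraint, and Section 6 concludes.

## 2. The RLT Hierarchy for Cut Generation

Let $e$ be the vector of ones, and let $C\subseteq\{c\in\mathbb R^d_+:e^\top c=1\}$ be a nonempty polytope. The random vector $X$ has equally likely realizations $x_1,\dots,x_n$, and larger values are preferred. Throughout Sections 2–4, $\alpha=k/n$ with $n\ge3k$. With $\mathcal B=\{\beta\in\{0,1\}^n:\sum_i\beta_i=k\}$, we have

$$\mathrm{CVaR}_\alpha(c^\top X)=\min_{\beta\in\mathcal B}\frac1k\sum_{i}\beta_i\,x_i^\top c .$$

### 2.1 Two Cut Generation Problems

Both problems have the form

$$\mathrm{OPT}(X)=\min\Big\{\frac1k\sum_i\beta_i\,x_i^\top c-\tau(\xi):\ \beta\in\mathcal B,\ \xi\in Q\Big\}. \tag{1}$$

- In the **robust problem**, $\xi=c$, $Q=C$ and $\tau=0$.
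- In the **benchmark problem**, a random vector $Y$ has finitely many realizations $y_l$ with probabilities $q_l>0$. Here $\xi=(c,\eta,w)$, and
$$Q=\{\xi:\ c\in C,\ w\ge0,\ w_l\ge\eta-c^\top y_l\ \ \forall l\},\qquad \tau(\xi)=\eta-\frac1\alpha\sum_lq_lw_l .$$

Replacing $C$ by $\operatorname{cone}(C)$ turns $Q$ into a convex cone $K$. Let $h(c)$ be the maximum of $\tau$ over the points of $K$ with weight part $c$. Then $h=0$ in the robust problem, and $h(c)=\mathrm{CVaR}_\alpha(c^\top Y)$ in the benchmark problem (Rockafellar and Uryasev, 2000).

Fix a triangulation of $C$ such that $h$ is linear on each simplex. Let $V$ be its vertex set, and put $N=|V|$. Its barycentric coordinates $\lambda_v\ge0$, extended homogeneously to $\operatorname{cone}(C)$, satisfy

$$c=\sum_{v\in V}\lambda_v(c)\,v,\qquad h(c)=\sum_{v\in V}\lambda_v(c)\,h(v).$$

We call $\beta_i$ and $1-\beta_i$ *literals*. Let $\mathcal P_r$ be the space of functions on $\mathcal B$ given by polynomials of degree at most $r$. A function is *$r$-conical* if it is a nonnegative combination of products of at most $r$ literals.

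DEFINITION 2.1 (LEVEL-$r$ RELAXATION) *Let $1\le r\le k$. A level-$r$ point is a linear map $p\mapsto\xi[p]$ on $\mathcal P_r$ such that $\xi[1]\in Q$ and $\xi[\pi]\in K$ for every $r$-conical $\pi$. Write $c[p]$ for the weight part of $\xi[p]$, and $\tau[p]=\tau(\xi[p])$. Then $\mathrm{LP}_r(X)$ is the infimum of $\frac1k\sum_ix_i^\top c[\beta_i]-\tau[1]$ over all level-$r$ points.*

This is the usual RLT linear program, with $\xi[p]$ standing for the linearized product $p(\beta)\xi$. The constraints of $Q$ are multiplied by products of at most $r$ literals. The equation $\sum_i\beta_i=k$ is multiplied by $\xi$ times monomials of degree less than $r$. The latter products reduce every polynomial to monomials of degree exactly $r$, which are linearly independent on $\mathcal B$ (Gottlieb, 1966). Hence they express precisely that $\xi[p]$ depends only on the values of $p$ on $\mathcal B$.

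Level one implies formulations (15), (16) and (24) of Liu et al. (2017) with integrality relaxed. It also implies their inequalities (25).

### 2.2 Main Result

Let $\Delta(X)=\max_{i,i'}\|x_i-x_{i'}\|_\infty$ be the spread of $X$. We study the gap

$$\Gamma_r=\sup_{X:\ \Delta(X)>0}\frac{\mathrm{OPT}(X)-\mathrm{LP}_r(X)}{\Delta(X)} .$$

DEFINITION 2.2 (CROSSING BENCHMARK) *The benchmark is crossing if there are distinct vertices $c^1,c^2$ of $C$, $\alpha$-quantiles $\eta^1$ of $(c^1)^\top Y$ and $\eta^2$ of $(c^2)^\top Y$, and a realization $y_l$, such that $(c^1)^\top y_l<\eta^1$ and $(c^2)^\top y_l>\eta^2$.*

THEOREM 2.1 *Let $n\ge3k$ and $1\le r\le k$. The positive constants below depend only on $C$ in the robust problem, and only on $C$, $Y$ and $\alpha$ in the benchmark problem. Those with subscript $\delta$ also depend on $\delta\in(0,1/2)$.*

*(i) We have $\Gamma_r\le A/r$ and $\Gamma_k=0$. If $C$ is a simplex and $h$ is linear on $C$, then $\Gamma_1=0$.*

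*(ii) If $r\ge(1/2+\delta)k$, then $\Gamma_r\le A_\delta\exp(-a_\delta k)$.*

*(iii) In the robust problem, suppose that $C$ is not a simplex. In the benchmark problem, suppose that $Y$ is crossing. Then, for every $r<k$,*

$$\Gamma_r\ \ge\ \frac{a_0}{r}\cdot\frac{\binom{k-1}{r}}{\sum_{s=0}^{r}\binom ks}. \tag{2}$$

COROLLARY 2.1 *Under the assumptions of part (iii), and for fixed $\delta$,*

$$\Gamma_r=\begin{cases}\Theta(1/r),& r\le(1/2-\delta)k,\\ \exp(-\Theta(k)),&(1/2+\delta)k\le r<k,\\ 0,&r=k.\end{cases}$$

PROOF. The last fraction in (2) is at least $2^{-k}$. For $r<k/2$, we have $\binom k{r-b}\le\binom kr\big(\frac r{k-r}\big)^b$. Summing this geometric series shows that the fraction is at least $1-2r/k$. The rest is Theorem 2.1. $\square$

REMARK 2.1 The crossing condition is also necessary in a generic setting. Let $C$ be a simplex, and let $Y$ have equally likely realizations, with $\alpha$ times their number an integer. Assume that the values $v^\top y_l$ are distinct at each vertex $v$ of $C$. If $Y$ is not crossing, then all vertices have the same set of worst benchmark scenarios. The average over this set is a linear upper bound on the concave function $h$, and it is tight at all vertices. Hence $h$ is linear and $\Gamma_1=0$.

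## 3. Lower Bound

We first reduce the two cases of part (iii) to one geometric configuration.

LEMMA 3.1 *Under the assumptions of part (iii), there are points $\xi^1,\xi^2\in Q$, a direction $D$, and vectors $\ell,f_1,f_2\in\mathbb R^d$ with the following properties for $a=1,2$. Here $c^1,c^2,c^D$ are the weight parts of $\xi^1,\xi^2,D$.*

*(a) $\frac12(\xi^1+\xi^2)\pm D\in Q$, and $\kappa:=\tau(D)-\ell^\top c^D>0$.*

*(b) $\ell^\top c^a=\tau(\xi^a)$ and $f_a^\top c^a=0$.*

*(c) $f_a^\top c\ge0$ and $(\ell+f_a)^\top c\ge h(c)$ for all $c\in C$.*

PROOF. *Robust problem.* Choose $\dim C+1$ affinely independent vertices of $C$. Call a nonempty subset $S$ of them *facial* if $\operatorname{aff}(S)\cap C$ is a face of $C$. Singletons are facial. If all subsets of size $\dim C$ were facial, then $C$ would lie in the simplex spanned by the chosen vertices, and would equal it. Hence there is a minimal non-facial set $S$.

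Split $S$ into nonempty sets $S_1,S_2$. Let $F_a=\operatorname{aff}(S_a)\cap C$, which is a face, and let $\xi^a=c^a$ be the barycenter of $S_a$. The smallest face $F$ containing $c^\circ=\frac12(c^1+c^2)$ contains $S$. Since $S$ is not facial, $\operatorname{aff}F\ne\operatorname{aff}S$. Thus there is a direction $D$ with $c^\circ\pm D\in F$ and $c^\circ+D\notin\operatorname{aff}S$. As $e^\top c=1$ on $C$, the vector $D$ is outside the linear span of $S$. Choose $\ell$ orthogonal to $S$ with $\ell^\top D=-1$.

*Benchmark problem.* Take $c^a$, $\eta^a$ and $l$ from Definition 2.2, and put $F_a=\{c^a\}$. Let $\xi^a=(c^a,\eta^a,w^a)$ with $w^a$ the vector of shortfalls below $\eta^a$, so that $\tau(\xi^a)=h(c^a)$. At the midpoint of $\xi^1$ and $\xi^2$, both constraints on $w_l$ are slack. Let $D$ decrease $w_l$ by a small amount and change nothing else. Then $c^D=0$ and $\tau(D)>0$. Choose $\ell$ with $\ell^\top c^a=h(c^a)$ for $a=1,2$.

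In both cases, $\ell^\top c=h(c)$ on the faces $F_1$ and $F_2$. Choose $f_a$ such that $f_a^\top c$ is zero on $F_a$ and positive on the rest of $C$. After scaling $f_a$ up, the second inequality in (c) holds on the finite set $V$, and hence on $C$. $\square$

PROOF OF THEOREM 2.1(iii). Fix an integer $j$ with $1\le j\le k-r$, and put $m=k-j$.

*The instance.* Partition the scenarios into a set $I_0$ of size $m$ and sets $I_1,I_2$ of size at least $k$. Let

$$x_i=\ell\quad(i\in I_0),\qquad x_i=\ell+\frac kjf_a\quad(i\in I_a,\ a=1,2).$$

Write $u_a=\sum_{i\in I_a}\beta_i$. The objective in (1) is

$$\ell^\top c-\tau(\xi)+\frac{u_1f_1^\top c+u_2f_2^\top c}{j}. \tag{3}$$

Every tail has $u_1+u_2\ge j$, so (c) gives $\mathrm{OPT}(X)\ge0$. We construct a level-$r$ point that puts some weight on the impossible count $u_1=u_2=0$.

*Symmetrization.* Average a polynomial $p$ of degree at most $r$ over the points of $\mathcal B$ with given counts $u_1,u_2$. The result is a polynomial $\bar p(u_1,u_2)$ of degree at most $r$. Indeed, a monomial averages to a constant times a product of falling factorials of $u_1$, $u_2$ and $k-u_1-u_2$. Define

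$$p_1(z)=\bar p(z+j,0),\qquad p_2(z)=\bar p(0,z+j),\qquad p^\circ=p_1(-j)=p_2(-j).$$

For $z=0,\dots,m$, the value $p_a(z)$ is an actual average over tails. Since $m\ge r$, the objects $p_1$, $p_2$ and $p^\circ$ therefore depend only on the values of $p$ on $\mathcal B$.

The polynomials

$$H_b(z)=\binom zb\binom{m-z}{r-b}\Big/\binom mr,\qquad b=0,\dots,r,$$

sum to one. They form a basis in degree at most $r$, because their values at $z=0,\dots,r$ form a nonsingular triangular matrix. We claim that if $\pi$ is $r$-conical, then $\pi_a$ has nonnegative coefficients in this basis.

To see this, draw a random list of $k$ distinct elements of $I_a$. Put the first $j$ into the tail, and pair the other $m$ with the elements of $I_0$. A string in $\{0,1\}^m$ specifies which member of each pair joins the tail, with a one meaning the member in $I_a$. A uniform string with $z$ ones gives the uniform distribution that defines $\pi_a(z)$. For a fixed list, $\pi$ is a nonnegative combination of products of at most $r$ literals of the string. As $r\le m$, we may expand these into products of exactly $r$ literals on distinct coordinates. Each such product averages to a positive multiple of some $H_b(z)$, which proves the claim.

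*The level-$r$ point.* Put

$$W=\sum_{b=0}^r|H_b(-j)|=\sum_{b=0}^r\binom{j+b-1}{b}\binom{k}{r-b}\Big/\binom{k-j}{r}\ \ge\ 1 .$$

Define a linear functional $\mu$ by $\mu(H_b)=|H_b(-j)|/W$, so that $\mu(1)=1$. Set

$$\xi[p]=\tfrac12\mu(p_1)\,\xi^1+\tfrac12\mu(p_2)\,\xi^2+\frac{p^\circ}{W}\,D. \tag{4}$$

For $r$-conical $\pi$, the claim gives $\mu(\pi_a)\ge|\pi^\circ|/W$. Thus $\xi[\pi]$ is a nonnegative combination of $\xi^1$, $\xi^2$ and $\frac12(\xi^1+\xi^2)\pm D$, and it lies in $K$. Also $\xi[1]\in Q$, because $W\ge1$.

By (4), $\xi[u_a]$ is a multiple of $\xi^a$, so $f_a^\top c[u_a]=0$. The linearization of (3) therefore equals $\ell^\top c[1]-\tau[1]=-\kappa/W$. Since $\Delta(X)\le\frac kj(\|f_1\|_\infty+\|f_2\|_\infty)$, we obtain

$$\Gamma_r\ge\frac{\kappa}{\|f_1\|_\infty+\|f_2\|_\infty}\cdot\frac{j}{kW}. \tag{5}$$

*Choice of $j$.* If $r>k/4$, take $j=1$. Then $1/W$ is the last fraction in (2), and $1/k\ge1/(4r)$.

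If $r\le k/4$, take $j=\lfloor k/(4r)\rfloor\ge k/(8r)$. Using $\binom k{r-b}\le\binom kr\big(\frac r{k-r}\big)^b$, we find

$$W\le\Big(\frac{k-r}{k-2r}\Big)^{j}\ \prod_{i=0}^{j-1}\frac{k-i}{k-r-i}\le\Big(1+\frac{2r}k\Big)^{2j}<3 .$$

Hence $j/(kW)\ge1/(24r)$, while the last fraction in (2) is at most one. In both cases, (5) implies (2). $\square$

REMARK 3.1 For $r=k-1$ and $j=1$, the polynomial $H_b$ is the indicator of $z=b$ on $\{0,\dots,m\}$. Then $\xi[p]\in K$ for every $p\in\mathcal P_{k-1}$ that is nonnegative on $\mathcal B$. So exactness still fails if the constraints of $Q$ are multiplied by all nonnegative polynomials in $\beta$ of degree below $k$, including squares.

REMARK 3.2 The instances above have spread of order $r$. Since (1) scales with $(X,Y)$, one may equivalently keep the spread bounded and shrink the benchmark. We do not claim (2) when both the benchmark and a bound on the spread are held fixed.

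## 4. Upper Bounds

At level $k$, the products $\prod_{i\in T}\beta_i$ with $|T|=k$ are the indicators of the points of $\mathcal B$. They split the objective into terms, each at least $\mathrm{OPT}(X)$ times its mass $e^\top c[\prod_{i\in T}\beta_i]$. The masses sum to one, so $\Gamma_k=0$.

For the other bounds, fix $X$ and a level-$r$ point, and let $x_0$ be the componentwise minimum of the $x_i$. Replace $x_i$ by $(x_i-x_0)/\Delta(X)$. Add $(\mathrm{OPT}(X)\,e-x_0)^\top c$ to both $h$ and $\tau$, and divide them by $\Delta(X)$. The triangulation is unaffected. Writing $E[p]=e^\top c[p]$, we now have $E[1]=1$ and the following properties.

- **(N1)** $x_i\in[0,1]^d$ for all $i$.
- **(N2)** $h(v)\le\mathrm{CVaR}_\alpha(v^\top X)$ for $v\in V$. By concavity of CVaR, the same holds on $\operatorname{cone}(C)$.
- **(N3)** $c[\pi]\in\operatorname{cone}(C)$ and $\tau[\pi]\le h(c[\pi])$ for every $r$-conical $\pi$.

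It suffices to bound $g(1)$ using only these properties, where

$$g(\pi)=\tau[\pi]-\frac1k\sum_ix_i^\top c[\pi\beta_i].$$

For $v\in V$, let $T_v$ index $k$ smallest values of $v^\top x_i$. Let $\eta_v\in[0,1]$ be the largest of these $k$ values.

### 4.1 A Bound for All Levels

Each $\lambda_v$ is continuous and piecewise linear on $C$, so it is a difference of two convex piecewise linear functions. Let $\Phi$ be the sum of all $2N$ of these functions, extended homogeneously to $\operatorname{cone}(C)$. Then

$$\Phi+\sum_v\theta_v\lambda_v\ \text{ is sublinear whenever all }|\theta_v|\le1. \tag{6}$$

If $C$ is a simplex and $h$ is linear, we use the trivial triangulation, and (6) holds with $\Phi=0$. The next result therefore completes part (i).

PROPOSITION 4.1 $g(1)\le(N+1)(\max_C\Phi-\min_C\Phi)/r$.

PROOF. Put $\zeta_{iv}=[\eta_v-v^\top x_i]_+\in[0,1]$, which vanishes for $i\notin T_v$. We have

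$$v^\top x_i\ge\eta_v-\zeta_{iv},\qquad h(v)\le\eta_v-\frac1k\sum_i\zeta_{iv}.$$

Let $\pi$ be $(r-1)$-conical. Expanding $c[\pi]$ and $c[\pi\beta_i]$ in barycentric coordinates gives

$$g(\pi)\le\sum_v\eta_v\Big(\lambda_v(c[\pi])-\frac1k\sum_i\lambda_v(c[\pi\beta_i])\Big)+\frac1k\sum_v\sum_{i\in T_v}\zeta_{iv}\Big(\lambda_v(c[\pi\beta_i])-\lambda_v(c[\pi])\Big).$$

In the last parentheses, add the nonnegative term $\lambda_v(c[\pi(1-\beta_i)])$. Now apply (6) to the decompositions

$$c[\pi]=\frac1k\sum_ic[\pi\beta_i],\qquad c[\pi]=c[\pi\beta_i]+c[\pi(1-\beta_i)].$$

The result is

$$g(\pi)\le(N+1)\Big(\sum_{\omega\in\Omega}\Phi(c[\pi\omega])-\Phi(c[\pi])\Big). \tag{7}$$

Here the list $\Omega$ contains $\beta_i$ for every $i$, and both $\beta_i$ and $1-\beta_i$ for every pair $v\in V$, $i\in T_v$. Every entry is divided by $k(N+1)$. The entries of $\Omega$ sum to one on $\mathcal B$.

For $0\le s\le r$, let $\Phi_s$ be the sum of $\Phi(c[\omega_1\cdots\omega_s])$ over $\Omega^s$. It is a convex combination of values of $\Phi$ on $C$. For $s<r$, summing (7) over $\pi=\omega_1\cdots\omega_s$ gives $g(1)\le(N+1)(\Phi_{s+1}-\Phi_s)$. Adding these $r$ inequalities proves the claim. $\square$

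### 4.2 Levels Above Half the Tail

We first reduce the number of distinct scenarios.

LEMMA 4.1 *In bounding $g(1)$, we may assume that the $x_i$ take at most $M=N+\binom{2d+N}{d}$ distinct values.*

PROOF. Let $\Pi_i$ be the set of $x\in[0,1]^d$ with $v^\top x\le\eta_v$ whenever $i\in T_v$, and $v^\top x\ge\eta_v$ whenever $i\notin T_v$. Maximize $g(1)$ over $(x_1,\dots,x_n)\in\Pi_1\times\dots\times\Pi_n$, keeping the $N$ sums $\sum_{i\in T_v}v^\top x_i$ and the level-$r$ point fixed. This linear program preserves (N1)–(N3).

An optimal vertex lies in a face of the product of dimension at most $N$. Hence all but at most $N$ of the $x_i$ are vertices of their sets $\Pi_i$. Each such vertex is determined by $d$ of the same $2d+N$ hyperplanes. $\square$

In Section 3, the quantity $W$ becomes exponentially large once $r/k$ exceeds $1/2$ by a constant. The next identity is the counterpart of this fact on the side of certificates. It provides an approximate reciprocal of a count.

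LEMMA 4.2 *Let $m\ge0$ and $j,s\ge1$ be integers. Put $B_{i,i'}(z)=\binom zi\binom{m-z}{i'}$, $Z=\sum_{i\le s}\binom mi$ and $\varepsilon=\binom ms/Z$. There are polynomials $G$ and $R$ with*

$$(z+j)\,G(z)+R(z)=1,$$

*such that $G$, $R$ and $\varepsilon-R$ are nonnegative combinations of the $B_{i,i'}$ with $i+i'\le s$.*

PROOF. Let $\gamma_0=1/j$ and $(i+j)\gamma_i=1-i\gamma_{i-1}$ for $i\ge1$. By induction, $0\le(i+j)\gamma_i\le1$. Define

$$G=\frac1Z\sum_{i+i'<s}\gamma_iB_{i,i'},\qquad R=\frac1Z\sum_{i+i'=s}(i+j)\gamma_iB_{i,i'}.$$

We have $(z+j)B_{i,i'}=(i+j)B_{i,i'}+(i+1)B_{i+1,i'}$. By the recurrence, every $B_{i,i'}$ with $i+i'\le s$ has coefficient $1/Z$ in $(z+j)G+R$. Vandermonde's identity shows that this sum is one. It also gives $\varepsilon=\frac1Z\sum_{i+i'=s}B_{i,i'}$, which proves the assertion about $\varepsilon-R$. $\square$

If $m\le k$ and $s\ge(1/2+\delta/4)k$, then $Z\ge2^{m-1}$, and the binomial tail bound gives

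$$\varepsilon\le\bar\varepsilon:=2\exp(-\delta^2k/8).$$

PROOF OF THEOREM 2.1(ii). Group equal realizations into at most $M$ classes. Class $\nu$ has size $n_\nu$, realization $x^\nu$, and count $b_\nu$, the sum of its variables $\beta_i$. Let

$$\mathcal H=\Big\{b:\ 0\le b_\nu\le n_\nu,\ \sum_\nu b_\nu=k\Big\}.$$

For $b\in\mathcal H$ and $r$-conical $\pi$, properties (N2) and (N3) give

$$\tau[\pi]\le\mathrm{CVaR}_\alpha(c[\pi]^\top X)\le\frac1k\sum_\nu b_\nu\,(x^\nu)^\top c[\pi]. \tag{8}$$

We design a randomized estimator of the count vector whose outcome probabilities, as functions of $\beta$, are $r$-conical. It will be nearly unbiased and will nearly always take values in $\mathcal H$.

Since $g(1)\le1$, we may assume $k\ge16M/\delta$. Set

$$\sigma=\frac\delta{4M},\qquad\rho=\frac\sigma{3M+2},\qquad t=\Big\lfloor\frac{\delta k}{8M}\Big\rfloor,\qquad s=\Big\lceil\Big(\frac12+\frac\delta4\Big)k\Big\rceil .$$

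Then $M\sigma k+2Mt+s+1\le r$. The left side bounds every degree used below.

*Step 1: sampling.* Call a class *small* if $n_\nu<\sigma k$, and *large* otherwise. Read every $\beta_i$ in the small classes, and let $k'$ be $k$ minus the number of ones read.

For each large class, put $\bar n_\nu=\min\{n_\nu,2k\}$ and toss $2t$ coins with heads probability $b_\nu/\bar n_\nu$. Both $b_\nu$ and $\bar n_\nu-b_\nu$ are 1-conical; note that $2k-b_\nu$ is $k$ plus the other counts. Multiply the fractions of heads in the first and last $t$ tosses by $\bar n_\nu$. This gives a *pilot estimate* $\tilde b_\nu$ and a *main estimate* $\hat b_\nu$. For a small class, $\hat b_\nu$ is the count read.

Let $\pi_o$ be the probability of an outcome $o$, and discard outcomes with $\pi_o\equiv0$. Let $\pi'$ be the probability of its reading and pilot tosses alone. Summing over the main tosses gives

$$\sum\pi_o=\pi',\qquad\sum\pi_o\,\hat b_\nu=\pi' b_\nu. \tag{9}$$

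Call $o$ *good* if $|\tilde b_\nu-\hat b_\nu|\le\rho k$ for all large classes and $|\sum_{\nu\text{ large}}\hat b_\nu-k'|\le\rho k$. Appendix A shows that

$$\sum_{o\text{ not good}}E[\pi_o]\le\varepsilon':=(2M+4)\exp\big(-t\rho^2/(8M^2)\big). \tag{10}$$

The output always uses the exact counts of the small classes. The reading and the pilot decide which of the next two steps applies.

*Step 2: some class can absorb the sampling error.* Suppose that $2\rho k\le\tilde b_\nu\le\bar n_\nu-2\rho k$ for some large class, and take the first such class. Output $\hat b$ with this one entry changed so that the entries sum to $k$. By (9), the output is unbiased. For a good outcome, the changed entry is within $2\rho k$ of $\tilde b_\nu$, so the output lies in $\mathcal H$.

*Step 3: no class can absorb it.* Now each large class is either *low*, with $\tilde b_\nu<2\rho k$, or *high*, with $\tilde b_\nu>\bar n_\nu-2\rho k$. If a high class has $n_\nu>2k$, output $\hat b$. This is unbiased, and the outcome cannot be good, since $2k-3\rho k>k+\rho k$.

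Otherwise, define the *deviation* $u_\nu=b_\nu$ for a low class and $u_\nu=n_\nu-b_\nu$ for a high class. Define $\hat u_\nu\ge0$ from $\hat b_\nu$ in the same way. On the support of $\pi'$,

$$\sum_{\text{low}}u_\nu-\sum_{\text{high}}u_\nu=k'-\sum_{\text{high}}n_\nu$$

is a known integer. Name the two groups *minor* and *major* so that their total deviations are $z$ and $z+j$, with $j\ge0$. Let $\hat z$ be the sum of $\hat u_\nu$ over the minor group.

Put $m=k'$ if the minor group is low, and $m=k'-j$ if it is high. In both cases, $0\le m\le k$ and $m-z=\sum_{\text{high}}b_\nu$. Thus $z$ and $m-z$ each count the true literals in a fixed list. Consequently, $B_{i,i'}(z)$ agrees on the support of $\pi'$ with a sum of products of $i+i'$ literals.

If $j\ge1$, take $G$ and $R$ from Lemma 4.2. If $j=0$, then $m=k'\ge1$, and we apply the lemma with $(z-1,m-1,1)$ in place of $(z,m,j)$. In either case, $(z+j)G+R=1$.

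Complete the procedure as follows. If $\hat z+j=0$, output zero deviations. Otherwise, select the major class $\nu$ with probability $u_\nu G$, or *fail* with probability $R$. Output deviation $\hat u_\nu$ on each minor class, $\hat z+j$ on the selected class if there is one, and zero on the other major classes.

We check four properties of this rule.

*Conicality.* Whenever a selection is attempted, $\pi_ou_\nu G$, $\pi_oR$ and $\pi_o(\bar\varepsilon-R)$ are $r$-conical. This is clear for $j\ge1$. For $j=0$, both groups have total deviation $z$. Multiplying $\binom{z-1}{i}$ by any literal counted in either total gives a sum of products of $i+1$ literals. Since $\hat z>0$, the function $\pi_o$ has a factor $u_\nu/\bar n_\nu$ from a minor class, which supplies such a literal. The same argument shows that $\pi'u_\nu R$ and $\pi'u_\nu(\bar\varepsilon-R)$ are $r$-conical for every major class $\nu$.

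*Failure.* It follows that $E[\pi_oR]\le\bar\varepsilon E[\pi_o]$. The failures therefore have total $E$-value at most $\bar\varepsilon$.

*Bias.* The minor classes are estimated without bias. For a major class, (9) shows that the output deviation, weighted by its probability and summed over the main tosses, is

$$\pi'u_\nu G\cdot(z+j)=\pi'u_\nu-\pi'u_\nu R .$$

Since $2k-u_\nu$ is 1-conical, $E[\pi'u_\nu R]\le\bar\varepsilon E[\pi'u_\nu]\le2k\bar\varepsilon E[\pi']$.

*Feasibility.* Without failure, the major and minor output deviations have totals that differ by $j$. Hence the output counts sum to $k$. For a good outcome, each $\hat u_\nu\le3\rho k$, and

$$\hat z+j\le\sum_{\text{major}}\hat u_\nu+\rho k\le(3M+1)\rho k\le\sigma k .$$

This is at most the size of the selected class, so the output lies in $\mathcal H$.

*Step 4: the certificate.* Index the complete outcomes by $\omega$, with $r$-conical probabilities $\pi_\omega$ and outputs $b^\omega$. We have shown that

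$$1=\sum_\omega\pi_\omega,\qquad b_\nu=\sum_\omega\pi_\omega b^\omega_\nu+\mathrm{err}_\nu .$$

Here $\mathrm{err}_\nu$ is a signed sum of $r$-conical functions of total $E$-value at most $2k\bar\varepsilon$. The outcomes with $b^\omega\notin\mathcal H$ have total $E$-value at most $\varepsilon'+\bar\varepsilon$. Every output has at most one negative entry, and that entry is at least $-4Mk$.

By linearity,

$$g(1)=\sum_\omega\Big(\tau[\pi_\omega]-\frac1k\sum_\nu b_\nu^\omega(x^\nu)^\top c[\pi_\omega]\Big)-\frac1k\sum_\nu(x^\nu)^\top c[\mathrm{err}_\nu].$$

By (8), the terms with $b^\omega\in\mathcal H$ are nonpositive. For $r$-conical $\pi$, properties (N1)–(N3) give $\tau[\pi]\le E[\pi]$ and $0\le(x^\nu)^\top c[\pi]\le E[\pi]$. Therefore

$$g(1)\le(4M+1)(\varepsilon'+\bar\varepsilon)+2M\bar\varepsilon .$$

As $t\ge\delta k/(16M)$, this is exponentially small in $k$. $\square$

## 5. The Role of the Cardinality Constraint

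Suppose that shortfall is measured below a fixed target, which we may take to be zero. The worst case over $C$ then leads to

$$\min\Big\{\sum_i\beta_i\,x_i^\top c:\ \beta\in\{0,1\}^n,\ c\in C\Big\}. \tag{11}$$

Define its relaxations as in Definition 2.1, with $\{0,1\}^n$ in place of $\mathcal B$. In contrast to Theorem 2.1, the level needed for exactness does not grow with $n$. For a square, this is known from work on Bell inequalities (see Pironio, 2014).

PROPOSITION 5.1 *If $C$ has $N_0$ vertices, then level $r=\min\{n,\,N_0-\dim C\}$ is exact for (11).*

PROOF. Let $v$ range over the vertices of $C$, and fix a level-$r$ point. The set $\Lambda=\{\lambda\ge0:\sum_v\lambda_vv=c[1]\}$ has dimension at most $N_0-\dim C-1$. Consider its convex subsets

$$\Lambda_i=\Big\{\lambda\in\Lambda:\ \sum_v\theta_{iv}v=c[\beta_i]\ \text{ for some }\theta_{iv}\in[0,\lambda_v]\Big\}.$$

Given $r$ indices, take the $2^r$ products $\pi$ with one literal for each index, and write each $c[\pi]$ as a nonnegative combination of vertices. The sum of these coefficient vectors belongs to the $r$ corresponding sets $\Lambda_i$. By Helly's theorem, all $n$ sets have a common point $\lambda$. The relaxed objective is then

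$$\sum_{i,v}\theta_{iv}\,x_i^\top v\ \ge\ \sum_v\lambda_v\sum_i\min\{0,x_i^\top v\},$$

which is at least the optimum of (11). $\square$

## 6. Conclusions

For equally likely scenarios and $\alpha\le1/3$, the exactness of one RLT round over a simplex is an isolated phenomenon. Any other scalarization polytope in the robust problem, or a crossing benchmark, forces $k$ rounds. In particular, no family of cuts derived from fewer than $k$ rounds can complete inequalities (25) of Liu et al. (2017) to a convex hull description for such a benchmark. For approximation, the decisive level is $k/2$.

These are statements about the hierarchy. For fixed $C$ and $Y$, both problems can be solved by enumerating $V$, and we have not analyzed data-dependent preprocessing. We have also not determined the gap in the window $r=k/2+o(k)$, or the best dependence of the constants on $C$. A natural guess is that (2) gives the correct order throughout that window.

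## Appendix A. Proof of (10)

The numbers $E[\pi_o]$ form a probability distribution on the outcomes of Step 1. We work under this distribution, conditional on the reading of the small classes.

The function $\pi_o$ depends on the $2t$ tosses of a class only through their number of heads. These tosses are therefore exchangeable. If $|\tilde b_\nu-\hat b_\nu|>\rho k$, then the pilot fraction differs from the pooled fraction by more than $\rho/4$. By Hoeffding's (1963) inequality for sampling without replacement, this has probability at most $2\exp(-t\rho^2/8)$ for each class.

Next, let $L=\sum_{\nu\text{ large}}\bar n_\nu\le2Mk$. In each of the $t$ main rounds, independently choose a large class with probability $\bar n_\nu/L$, and copy its toss from that round. Let $F$ be the fraction of heads among the copies.

For every $\beta\in\mathcal B$ consistent with the reading, the copies are independent with heads probability $\sum_{\nu\text{ large}}b_\nu/L=k'/L$. This law does not depend on $\beta$. By linearity of $E$, the copies have the same law under our distribution. On the other hand, conditional on all tosses, the copies are independent and $F$ has mean $\sum_{\nu\text{ large}}\hat b_\nu/L$.

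Apply Hoeffding's inequality in each of these two descriptions. Except with probability at most $4\exp(-t\rho^2/(8M^2))$, the fraction $F$ is within $\rho/(4M)$ of both means. In that event,

$$\Big|\sum_{\nu\text{ large}}\hat b_\nu-k'\Big|\le\frac{L\rho}{2M}\le\rho k .$$

A union bound gives (10). $\square$
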